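\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gb}{\gamma_{\mathrm{bor}}}
\newcommand{\gl}{\gamma_{\mathrm{lin}}}

\title{Deterministic Team Problems with Singular Noise: Free Signaling and the Axiom of Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gattami showed that linear decisions are optimal in minimax linear quadratic team problems with measurements $y=Du+Ew+v$ when signaling is weak compared with the control weight. He left open the case $y=Du+Ew+Fv$ with $F$ arbitrary. This paper treats that case for players who act in sequence. As the signaling tends to zero, the value over Borel decisions converges to the value of an explicit semidefinite program, in which each player also sees the measurements of certain other players. If no player has redundant measurements, this gives a necessary and sufficient condition for linear decisions to be asymptotically optimal among Borel decisions for all costs.

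Without measurability the condition is not sufficient. We construct teams satisfying Gattami's assumption in which linear decisions are exactly optimal among Borel decisions, yet lose by an arbitrarily large factor to decisions obtained from the axiom of choice. For one team of ten players, optimality of linear decisions is independent of ZF+DC, provided that an inaccessible cardinal is consistent.
\end{abstract}

\section*{Notation}
\begin{tabular}{ll}
$M_i$, $M_{ij}$ & Block row $i$ and block $(i,j)$ of a matrix $M$.\\
$M^\dagger$, $\ker M$ & Pseudo-inverse and nullspace of $M$.\\
$\|\cdot\|$ & Euclidean norm, or the induced matrix norm.\\
$\succeq$, $\succ$ & The semidefinite order and its strict version.\\
$\mathbf{Tr}$, $\E$ & Trace and expectation.\\
$\mathcal{N}(0,\Sigma)$ & The centered Gaussian law with covariance $\Sigma$.\\
$v_{-k}$ & The vector $v$ with entry $k$ deleted.\\
ZFC & Zermelo--Fraenkel set theory with the axiom of choice.\\
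ZF+DC & The same theory with dependent choice only.
\end{tabular}

\section{Introduction}

In a team problem, several players minimize one cost, and each of them acts on a private measurement. When no decision enters another player's measurement, linear quadratic problems are well understood. Linear decisions are optimal for Gaussian disturbances by a theorem of Radner \cite{radner}, and for worst-case disturbances by a theorem of Gattami, Bernhardsson and Rantzer \cite{gbr}.

Once decisions enter measurements, they can carry messages. Witsenhausen \cite{wits} showed that nonlinear decisions may then be strictly better in the Gaussian problem. The worst-case problem behaves differently. Rotkowitz \cite{rotk} proved that linear decisions are optimal in the worst-case version of Witsenhausen's example. Gattami \cite{gattami} treated any number of players with measurements $y=Du+Ew+v$. His theorem gives linear optimal decisions when the value $\gamma^\star$ and the control weight $Q_{uu}$ satisfy
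\begin{equation}\label{weak}
\gamma^\star\le\bar\gamma:=\inf_{Du\ne0}\frac{u^TQ_{uu}u}{\|Du\|^2}.
\end{equation}
The proof solves the measurement equation for $v$, which requires every measurement to have its own noise. The paper ends by proposing the case
\[
y=Du+Ew+Fv,\qquad F\text{ arbitrary},
\]
in which noise may be absent from some measurements and shared by others.

Some ways to exploit such structure are known. Bismut \cite{bismut} and Sandell and Athans \cite{sandell} observed that an exactly measured decision can hide a message in its low-order digits. A sender can also write through noise that it knows \cite{costa}, \cite{mitter}, and so can two senders who each know part of it \cite{philosof}. Sums of signals can be separated by rational independence \cite{motahari}. In the other direction, enlarging the information of the players gives convex lower bounds \cite{linbitar}. Our coding scheme builds on these ideas. What we add is a scheme that works for every sequential linear measurement structure without a common scale, together with a matching converse.

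The minimax problem contains no expectation, and \cite{gattami} accordingly allows all functions as decisions. For singular $F$ this turns out to matter. Nonmeasurable strategies are known to succeed in hat and box puzzles \cite{hardin}, \cite{hart}, from which we borrow the device that all players but one guess correctly. Measurability also affects equilibria of Bayesian games \cite{simon}, and Fey \cite{fey} gives an undecidable statement about zero-sum games. We know of no earlier example of this kind for the value of a finite-dimensional linear quadratic problem. Our lower bound for the example adapts the symmetrization argument for arbitrarily varying channels \cite{csiszar}.

We will show how far the theorem of \cite{gattami} extends to arbitrary $F$ for sequential teams with Borel decisions in the limit of weak signaling, and that for unrestricted decisions the answer can depend on the axiom of choice.

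\section{Main Results}

We multiply $D$ by a parameter $\eps>0$. Condition (\ref{weak}) then holds for all small $\eps$, with a margin that tends to infinity.

Theorem \ref{limit} finds the limit of the value over Borel decisions as $\eps\to0$. Rank tests assign to each player $i$ a set $S_i$ of players. Player $i$ can learn the measurements of $S_i$ at vanishing cost, and nothing more of use. The limit is therefore given by a linear matrix inequality. If no player has redundant measurements, linear decisions gain nothing from signaling in the limit, so the limiting loss from using them is determined exactly.

Theorem \ref{choice} gives teams with $S_i=\{i\}$ for all $i$. Under (\ref{weak}), no Borel decision improves on the linear optimum in these teams. Decisions built from a Hamel basis improve on it by a factor that grows without bound with the number of players.

\section{Deterministic Team Problems with Singular Noise}

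Put $d=(w,v)\in\R^q$ and $G=[\,E\ \ F\,]$. The players act in the order $1,\dots,N$, so $D_{ij}=0$ for $j\ge i$, and
\begin{equation}\label{team}
y_i=\eps\sum_{j<i}D_{ij}u_j+G_id\in\R^{p_i},\qquad u_i=\mu_i(y_i),\qquad i=1,\dots,N.
\end{equation}
A \emph{cost} is a function
\[
L(d,u)=\|Ad+Bu\|^2,\qquad Q_{uu}=B^TB\succ0.
\]
Letting $L$ depend on all of $d$ does not enlarge the class of problems, since one may take $w=d$, $E=G$ and $F=0$.

Let $J_\eps(\mu)$ be the least $\gamma\in[0,\infty]$ such that $L(d,u)\le\gamma\|d\|^2$ for all $d$, with $u$ given by (\ref{team}).\footnote{The supremum in \cite{gattami} omits $w=0$. Our theorems hold with either convention: the upper bounds hold for all $d$, and the lower bounds use only almost every $d$, or only $w\ne0$.} The infima of $J_\eps$ over all decisions, Borel decisions and linear decisions are denoted by
\[
\gamma^\star(\eps)\le\gb(\eps)\le\gl(\eps)\le\|A\|^2 .
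\]
The last bound comes from $\mu=0$. Hence only decisions with $J_\eps(\mu)\le\|A\|^2$ need be considered. They satisfy $\|Bu\|\le2\|A\|\|d\|$, and so
\begin{equation}\label{growth}
\|u\|\le c\|d\|,
\end{equation}
where $c$ depends on neither $\mu$ nor $\eps$.

Let $R$ be a set of players. We say that $j\in R$ is \emph{masked in $R$} if there is a matrix $H$ with
\begin{equation}\label{mask}
G_aH=D_{aj}\qquad\text{for all }a\in R.
\end{equation}
In words, nature can imitate the effect of $u_j$ on the measurements of $R$. A player masked in $R$ is masked in every subset of $R$ that contains it.

Fix $i$. Start from $\{1,\dots,N\}$ and repeatedly delete a player other than $i$ who is masked in the current set. Call the final set $S_i$. Any set containing $i$ in which no other player is masked survives every deletion. Thus $S_i$ is the largest such set and does not depend on the order of deletion. The last player of a set is masked with $H=0$, so $S_i\subseteq\{1,\dots,i\}$. Finding $S_i$ takes at most $N^2$ tests of the linear system (\ref{mask}).

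Let $C_i$ be the matrix obtained by stacking $G_j$, $j\in S_i$, and let $C$ have block rows $C_1,\dots,C_N$. Define $\gamma_S=\min_K\|A+BKC\|^2$, that is, the value of
\begin{equation}\label{lmi}
\begin{aligned}
\text{minimize }\ &\gamma\\
\text{subject to }\ &K=\mathrm{diag}(K_1,\dots,K_N),\\
&\begin{bmatrix}\gamma I&(A+BKC)^T\\ A+BKC&I\end{bmatrix}\succeq0 .
\end{aligned}
\end{equation}
Let $\gamma_0$ be the value of the same program with $G_i$ in place of $C_i$.

\begin{ass}\label{rank}
Each $G_i$ has full row rank.
\end{ass}

This says that no single player has redundant measurements at $\eps=0$. It does not restrict how noise is shared between players.

\begin{thm}\label{limit}
For the sequential team (\ref{team}), the following hold.
\begin{itemize}
\item[($i$)] For every $G$ and every cost, $\lim_{\eps\downarrow0}\gb(\eps)=\gamma_S$.
\item[($ii$)] Under Assumption \ref{rank}, $\lim_{\eps\downarrow0}\gl(\eps)=\gamma_0$.
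\item[($iii$)] Under Assumption \ref{rank}, the two limits agree for every cost $L(d,u)$ if and only if
\begin{equation}\label{kernel}
\ker G_i\subseteq\ker G_j\qquad\text{for all }i\text{ and all }j\in S_i .
\end{equation}
If (\ref{kernel}) fails, the cost can be chosen to make $\gamma_S/\gamma_0$ arbitrarily small.
\end{itemize}
\end{thm}

The proof uses two lemmas. The first absorbs the players outside $S_i$ into the disturbance.

\begin{lem}\label{shear}
Fix $i$. There are matrices $H^j$, $j\notin S_i$, depending only on $D$ and $G$, with the following property. For every Borel $\mu$ and every $\eps$, the map
\[
T(d)=d+\eps\sum_{j\notin S_i}H^ju_j(d)
\]
is a Borel bijection of $\R^q$ that preserves Lebesgue measure, and $u_i(d)=\psi(C_iT(d))$ for some Borel function $\psi$.
\end{lem}

\begin{proof}
For a set $R$, let $u^R(d)$ denote the decisions of the players in $R$ when all other decisions are replaced by zero. Suppose that $j$ is masked in $R$ by $H$, and put
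\[
U(d)=d+\eps Hu_j^R(d).
\]
For $a\in R$ we have $G_aU(d)=G_ad+\eps D_{aj}u_j^R(d)$. Induction on $a$ gives
\begin{equation}\label{absorb}
u_a^{R\setminus\{j\}}(U(d))=u_a^R(d),\qquad a\in R\setminus\{j\}.
\end{equation}
The decision $u_j^R(d)$ depends only on $G_ad$ for $a\in R$, $a\le j$. For these $a$ we have $G_aH=D_{aj}=0$. Hence $u_j^R$ is constant on each coset of the range of $H$, and $U$ translates each coset within itself. So $U$ has the Borel inverse $x\mapsto x-\eps Hu_j^R(x)$, and it preserves Lebesgue measure by Fubini's theorem.

Compose these maps along a sequence of deletions leading to $S_i$. By (\ref{absorb}), the composition has the stated form, and $u_i(d)=u_i^{S_i}(T(d))$. Finally, $u_i^{S_i}(x)$ is a Borel function of $C_ix$.
\end{proof}

The second lemma lets several players send vectors through one real sum. Each player uses a private scale $\sigma_j$. This is needed because $J_\eps$ is a relative error and no player need know $\|d\|$.

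\begin{lem}\label{code}
Let $P$ be a nonempty set of players and let $\eta>0$. There are $\theta>0$, real Borel functions $f_j(t,y,\sigma)$ defined for $|t|\le\sigma$, $y\in\R^{p_j}$, $\|y\|\le\sigma$, and Borel functions $g_j:\R\to\R^{p_j}$, $j\in P$, such that
\[
|f_j(t,y,\sigma)-t|\le\eta\sigma
\]
and, with $\bar\sigma=\max_{j\in P}\sigma_j$,
\[
\Big|s-\sum_{j\in P}f_j(t_j,y_j,\sigma_j)\Big|\le\theta\bar\sigma
\quad\Longrightarrow\quad
\|g_j(s)-y_j\|\le\eta\bar\sigma\ \text{ for all }j\in P.
\]
\end{lem}

\begin{proof}
For each $j$, choose a finite set $Z_j\subset\R\times\R^{p_j}$ within distance $\eta/4$ of every $(t,y)$ with $|t|\le1$, $\|y\|\le1$. By small perturbations, arrange that the first coordinates of all points of all the $Z_j$ are distinct and linearly independent over $\mathbb{Q}$. Put
\[
\mathcal{Z}_j=\{0\}\cup\bigcup_{k\in\mathbb{Z}}2^kZ_j,\qquad \mathcal{Z}=\prod_{j\in P}\mathcal{Z}_j .
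\]
The set $\mathcal{Z}$ is countable and closed, and $2\mathcal{Z}=\mathcal{Z}$.

Let $\Pi(z)$ be the sum of the first coordinates of the components $z_j$. Rational independence makes $\Pi$ injective on $\mathcal{Z}$. So $|\Pi|$ has a positive minimum on the compact set $\{z\in\mathcal{Z}:1\le\|z\|\le2\}$. By scaling, $|\Pi(z)|\ge c_0\|z\|$ on $\mathcal{Z}$ for some $c_0>0$. It follows that $\Pi(\mathcal{Z})$ is closed and that $\Pi^{-1}$ is uniformly continuous on its bounded subsets.

To encode $(t,y,\sigma)$ with $\sigma>0$, take $2^k\in[\sigma,2\sigma)$. Let $z_j$ be the point of $2^kZ_j$ nearest to $(t,y)$, with ties broken by a fixed order. Its distance from $(t,y)$ is at most $\eta\sigma/2$. For $\sigma=0$ take $z_j=0$. Let $f_j$ be the first coordinate of $z_j$.

To decode $s$, take the first $z'$ in a fixed enumeration of $\mathcal{Z}$ that minimizes $|\Pi(z')-s|$. Let $g_j(s)$ be the $\R^{p_j}$ part of $z'_j$. All these maps are Borel.

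If $|s-\Pi(z)|\le\theta\bar\sigma$, then $|\Pi(z')-\Pi(z)|\le2\theta\bar\sigma$. For $\bar\sigma=0$ this gives $z'=z=0$. Otherwise, rescale $z,z',\bar\sigma$ by a power of two so that $1\le\bar\sigma<2$. Then $\Pi(z)$ lies in a fixed bounded set. Uniform continuity gives $\|z'-z\|\le\eta\bar\sigma/2$ when $\theta$ is small enough. Adding the encoding error proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
($i$) \emph{Lower bound.} Let $\mathcal{X}$ be the space of matrices $KC$ with $K$ block diagonal, and put
\[
\phi(\Sigma)=\min_{X\in\mathcal{X}}\mathbf{Tr}\big[(A+BX)\Sigma(A+BX)^T\big].
\]
By the minimax theorem, $\phi(\Sigma_0)=\gamma_S$ for some $\Sigma_0\succeq0$ of trace one. Fix $\delta\in(0,1)$ and let $\Sigma=(1-\delta)\Sigma_0+\delta I/q\succ0$. Then $\phi(\Sigma)\ge(1-\delta)\gamma_S$.

Let $X$ attain $\phi(\Sigma)$, let $d\sim\mathcal{N}(0,\Sigma)$, and put $\ell(d)=B^T(A+BX)d$. The normal equations for $X$ are $\E[\ell_i(d)(C_id)^T]=0$. So $\ell_i(d)$ is independent of $C_id$, and $\E[\ell(d)^TXd]=0$. By convexity,
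\[
L(d,u)\ge L(d,Xd)+2\ell(d)^T(u-Xd).
\]
Since $\E\|d\|^2=1$, every Borel $\mu$ obeying (\ref{growth}) satisfies
\begin{equation}\label{dual}
J_\eps(\mu)\ge(1-\delta)\gamma_S+2\sum_i\E[\ell_i(d)^Tu_i].
\end{equation}

Fix $i$, and take $T$ and $\psi$ from Lemma \ref{shear}. By (\ref{growth}), $\|T(d)-d\|\le c_1\eps\|d\|$, with $c_1$ independent of $\mu$ and $\eps$. For $c_1\eps\le1/4$ it follows that
\[
\|T^{-1}(x)-x\|\le2c_1\eps\|x\|,\qquad\|\psi(C_ix)\|\le2c\|x\|.
\]
Let $\varphi(x)$ be $\ell_i(x)$ times the density of $\mathcal{N}(0,\Sigma)$. Preservation of measure and independence give, respectively,
\[
\E[\ell_i(d)^Tu_i]=\int\varphi(T^{-1}(x))^T\psi(C_ix)\,dx,\qquad
0=\int\varphi(x)^T\psi(C_ix)\,dx .
\]
Subtracting,
\[
\big|\E[\ell_i(d)^Tu_i]\big|\le2c\int\|x\|\sup_{\|h\|\le2c_1\eps\|x\|}\|\varphi(x+h)-\varphi(x)\|\,dx .
\]
The right side does not depend on $\mu$. It tends to zero with $\eps$ by dominated convergence, because $\|h\|\le\|x\|/2$ and $\varphi$ has Gaussian decay. Letting $\eps\to0$ and then $\delta\to0$ in (\ref{dual}) gives $\liminf\gb(\eps)\ge\gamma_S$.

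\emph{Upper bound.} Put $P_i=S_i\setminus\{i\}$. Consider the vectors $\xi^i=(\xi^i_a)_{a\in S_i}$ with $\sum_a(\xi^i_a)^TG_a=0$, and write
\[
c_{ij}=\sum_{a\in S_i}D_{aj}^T\xi^i_a .
\]
A player $j\in P_i$ is not masked in $S_i$, so $c_{ij}=0$ defines a proper subspace of these vectors. Finitely many proper subspaces cannot cover a real vector space. We can therefore fix $\xi^i$ with $c_{ij}\ne0$ for all $j\in P_i$.

A player $j\notin S_i$ was masked in a superset of $S_i$, so $c_{ij}=0$. Also $c_{ii}=0$, because $S_i\subseteq\{1,\dots,i\}$. Multiplying the equation for $y_a$ by $(\xi_a^i)^T$ and summing over $a\in S_i$ gives
\begin{equation}\label{sum}
(\xi^i_i)^Ty_i=\sum_{j\in P_i}t_{ij},\qquad t_{ij}:=\eps c_{ij}^Tu_j-(\xi^i_j)^Ty_j .
\end{equation}
Player $i$ knows the left side, and player $j$ knows and controls $t_{ij}$.

Let $\eps\le1$ and let $K$ solve (\ref{lmi}). Choose constants $M\ge1\ge\kappa>0$ with
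\[
\|\xi^i_j\|+2\|c_{ij}\|\le M,\qquad\|c_{ij}\|\ge\kappa\qquad(j\in P_i).
\]
For $i=1,\dots,N$ in turn, set
\[
\eta_i=\frac{\eps\kappa}{MN^2}\min\{\eps,\theta_1,\dots,\theta_{i-1}\},
\]
and take $\theta_i,f^i_j,g^i_j$ from Lemma \ref{code} applied to $P_i$ and $\eta_i$. If $P_i$ is empty, put $\theta_i=1$. Player $j$ acts as follows.
\begin{enumerate}
\item It forms the estimates $g^j_a((\xi^j_j)^Ty_j)$ of $y_a$, $a\in P_j$, and stacks them with $y_j$ into a vector $\hat y^j$.
\item It sets $\bar u_j=K_j\hat y^j$ and $\sigma_j=M(\|y_j\|+\|\bar u_j\|)$.
\item Starting from $u_j=\bar u_j$, it runs through the $i$ with $j\in P_i$ in increasing order. For each, it adds to $u_j$ the multiple of $c_{ij}$ that changes the current value $t$ of $t_{ij}$ into $f^i_j(t,y_j,\sigma_j)$.
\end{enumerate}

As long as $\|u_j-\bar u_j\|\le\sigma_j/M$, we have $\|u_j\|\le2\sigma_j/M$ and $|t_{ij}|\le\sigma_j$, so the next correction is defined. The correction for $i$ has norm at most
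\[
\frac{\eta_i\sigma_j}{\eps\kappa}=\frac{\sigma_j}{MN^2}\min\{\eps,\theta_1,\dots,\theta_{i-1}\}.
\]
Hence $\|u_j-\bar u_j\|\le\eps\sigma_j/M$ throughout, and the rule is a well-defined Borel function of $y_j$.

The corrections made after the one for $i$ change $t_{ij}$ by at most $\theta_i\sigma_j/N$ in total. By (\ref{sum}) and Lemma \ref{code}, each estimate formed by player $i$ therefore has error at most $\eta_i\max_{j\in P_i}\sigma_j$, where $\eta_i\le\eps$.

Induction on $i$ now bounds $y_i,\hat y^i,\bar u_i,\sigma_i,u_i$ by a constant times $\|d\|$, uniformly in $\eps\le1$. It follows in turn that
\[
y_j=G_jd+O(\eps\|d\|),\quad \hat y^i=C_id+O(\eps\|d\|),\quad u=KCd+O(\eps\|d\|).
\]
Thus $\gb(\eps)\le\gamma_S+O(\eps)$.

($ii$) Linear decisions $u=Ky$ give $u=Xd$, where $X_i=K_i(G_i+\eps D_iX)$. By (\ref{growth}) we may assume $\|X\|\le c$. Under Assumption \ref{rank}, the matrices $G_i+\eps D_iX$ then have uniformly bounded right inverses for small $\eps$. So $K$ is uniformly bounded and $X=KG+O(\eps)$, which gives $\gl(\eps)\ge\gamma_0-O(\eps)$. A fixed $K$ attaining $\gamma_0$ gives $\gl(\eps)\le\gamma_0+O(\eps)$.

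($iii$) If (\ref{kernel}) holds, then $C_i$ and $G_i$ have the same row space, so $\gamma_S=\gamma_0$. Otherwise there are an index $i$, a row $g$ of $C_i$ and a unit vector $d_0\in\ker G_i$ with $gd_0\ne0$. Let $u_{i1}$ be the first entry of $u_i$, and take
\[
L=(gd-u_{i1})^2+\lambda\|u\|^2,\qquad\lambda>0 .
\]
Evaluating at $d_0$ gives $\gamma_0\ge(gd_0)^2$. Choosing $u_{i1}=gd$ and all other entries zero gives $\gamma_S\le\lambda\|g\|^2$. Since $\lambda$ is arbitrary, the theorem follows.
\end{proof}

\begin{ex}
Consider four players with scalar measurements and decisions,
\[
y_1=w,\quad y_2=\eps u_1+v_1,\quad y_3=v_2,\quad y_4=\eps(u_2+u_3)+v_1+v_2,
\]
and the cost $u_1^2+u_2^2+u_3^2+(w-u_4)^2$. Any three of the $G_i$ are linearly independent, so $S_i=\{i\}$ for $i\le3$. The identity
\[
y_4=-\eps u_1+(y_2+\eps u_2)+(y_3+\eps u_3)
\]
shows that $S_4=\{1,2,3,4\}$. Hence $\gb(\eps)\to0$, whereas $\gl(\eps)\to1$. Player 4 recovers $w$ although the only route from player 1 passes through player 2, who gains no usable information about $w$ in the limit.
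\end{ex}

\section{Team Problems with Nonmeasurable Decisions}

Measurability is irrelevant when the whole matrix $G$ has full row rank, as it does for $F=I$. The solutions of (\ref{team}) are then given by arbitrary $y$, $u=\mu(y)$ and $d\in G^\dagger(y-\eps Du)+\ker G$. So $J_\eps(\mu)\le\gamma$ says that the product of the graphs of the $\mu_i$ lies in a closed set that does not depend on $\mu$. The product of their closures lies in the same set. Borel selections from these closures give $\gamma^\star=\gb$.

For singular noise this equality fails. Let $n\ge5$, $w\in\R^2$, $v\in\R^n$, and
\[
a_k=\begin{bmatrix}\cos(k\pi/n)\\ \sin(k\pi/n)\end{bmatrix},\qquad
b_k=\begin{bmatrix}-\sin(k\pi/n)\\ \cos(k\pi/n)\end{bmatrix},\qquad k=1,\dots,n .
\]
The team consists of $n$ senders and $n$ receivers, with scalar decisions $s_k$ and $r_k$:
\begin{equation}\label{hat}
\begin{gathered}
s_k=\mu_k(w,\,v_{-k}),\qquad r_k=\mu_{n+k}(a_k^Tw,\ \eps s_k+v_k),\\
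L=\sum_{k=1}^ns_k^2+\frac2n\sum_{k=1}^n(b_k^Tw-r_k)^2 .
\end{gathered}
\end{equation}
Each receiver sees one component of $w$ and estimates the other. Each sender sees $w$ and the noise on every link except its own.

This team has the form $y=\eps Du+Ew+Fv$, its cost involves only $w$ and $u$, and Assumption \ref{rank} holds. Since
\begin{equation}\label{frame}
\frac2n\sum_k(a_k^Tw)^2=\frac2n\sum_k(b_k^Tw)^2=\|w\|^2,
\end{equation}
the zero decision has $J_\eps=1$. The threshold in (\ref{weak}) is $\bar\gamma=\eps^{-2}$, so (\ref{weak}) holds for every $\eps\le1$.

Moreover, $S_i=\{i\}$ for every player. For receiver $k$, delete the other receivers and then the other senders, all with $H=0$. Sender $k$ is then masked by $v_k$. For a sender, all deletions can be made with $H=0$.

\begin{thm}\label{choice}
Consider the team (\ref{hat}) with $n\ge5$ and $0<\eps\le1$.
\begin{itemize}
\item[($i$)] Suppose that the functions $\mu_k(w,\cdot)$ and $\mu_{n+k}(a_k^Tw,\cdot)$ are Lebesgue measurable for all $k$ and $w$. Then $J_\eps(\mu)\ge1$. In particular, $\gb(\eps)=\gl(\eps)=1$.
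\item[($ii$)] With the axiom of choice, $\gamma^\star(\eps)\le\min\{0.99,\ 4n^{-1/3}\}$.
\end{itemize}
\end{thm}

\begin{proof}
($i$) On each link, nature will imitate the signal belonging to a reflected value of $w$. That signal depends on the noise on the other links, so we need a fixed point.

Suppose that $\gamma=J_\eps(\mu)<1$, and choose $\tau>0$ with $n\tau^2<1-\gamma$. Let $W=\{\pm a_1,\dots,\pm a_n\}$ and $R_k=I-2b_kb_k^T$. The reflection $R_k$ permutes $W$, preserves $a_k^Tw$, and reverses the sign of $b_k^Tw$.

For a family $\lambda=(\lambda_{k,w})_{k\le n,\,w\in W}$ of probability laws on $\R$, put
\[
V(\lambda)=\frac1{|W|}\sum_{w\in W}\sum_{k=1}^n\int s^2\,d\lambda_{k,w}(s).
\]
The set $\mathcal{K}=\{\lambda:V(\lambda)\le2/(1-\gamma)\}$ is nonempty and convex. It is compact and metrizable under weak convergence.

Given $\lambda\in\mathcal{K}$, draw $w$ uniformly from $W$ and set
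\[
v_k=\eps s_k'+\tau z_k,\qquad s_k'\sim\lambda_{k,R_kw},\qquad z_k\sim\mathcal{N}(0,1),
\]
where all the $s_k'$ and $z_k$ are independent given $w$. Let $\Phi(\lambda)_{k,w}$ be the resulting law of $s_k=\mu_k(w,v_{-k})$ given $w$. Since $R_k$ permutes $W$, we have $\E\|v\|^2=\eps^2V(\lambda)+n\tau^2$. Therefore
\begin{equation}\label{moment}
V(\Phi(\lambda))=\E\|s\|^2\le\E L\le\gamma\big(1+V(\lambda)+n\tau^2\big).
\end{equation}
The right side is at most $2+\gamma V(\lambda)$, so $\Phi$ maps $\mathcal{K}$ into itself.

The map $\Phi$ is continuous. Because of the Gaussian terms, weak convergence of $\lambda$ gives pointwise convergence of the conditional densities of $v$. By Scheff\'e's lemma these laws converge in total variation, and so do their images under any Lebesgue measurable map. Schauder's theorem now gives $\lambda\in\mathcal{K}$ with $\Phi(\lambda)=\lambda$.

Use this $\lambda$. Given $w$, the decision $s_k$ is independent of $v_k$. Thus
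\[
\eps s_k+v_k=\eps s_k+\eps s_k'+\tau z_k
\]
is a sum of independent terms, with $s_k\sim\lambda_{k,w}$ and $s'_k\sim\lambda_{k,R_kw}$. Its law has a density and is unchanged when $w$ is replaced by $R_kw$. Hence $r_k$ is a random variable with the same law given $w$ as given $R_kw$. It is square integrable because $L\le\gamma(1+\|v\|^2)$. It follows that $\E[r_k\,b_k^Tw]=0$. By (\ref{frame}) and (\ref{moment}),
\[
1+V(\lambda)\le\E L\le\gamma\big(1+V(\lambda)+n\tau^2\big).
\]
This implies $1-\gamma\le n\tau^2$, a contradiction.

($ii$) The numbers $\pi^{-l}$, $l\ge1$, are linearly independent over $\mathbb{Q}$. By the axiom of choice, they extend to a basis of $\R$ over $\mathbb{Q}$. Let $h(x)$ be the largest $l$ for which $\pi^{-l}$ has a nonzero coefficient in the expansion of $x$, and let $h(x)=0$ if there is none. Let $\rho_0,\rho_1,\dots$ be a sequence in which every rational number occurs infinitely often. Fix $\eta,t>0$.

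If $w=0$, all senders choose zero. Otherwise sender $k$ takes the least $l$ with
\[
l>\max_{j\ne k}h(v_j),\qquad\pi^{-l}\le\eps\eta\|w\|,\qquad|\rho_l-b_k^Tw|\le\eta\|w\|,
\]
and chooses $s_k=\pi^{-l}/\eps$. Receiver $k$ chooses the point of the interval $[-t|a_k^Tw|,\ t|a_k^Tw|]$ nearest to $\rho_{h(\eps s_k+v_k)}$.

For $w=0$ the cost is zero, so let $w\ne0$. If $h(v_k)\le\max_{j\ne k}h(v_j)$, then $h(\pi^{-l}+v_k)=l$, and receiver $k$ recovers the intended $\rho_l$. This condition fails only if $h(v_k)$ is strictly larger than every other $h(v_j)$. Thus, whatever nature does, \emph{at most one receiver decodes incorrectly}.

Put $\alpha_k=|a_k^Tw|/\|w\|$ and $\beta_k=|b_k^Tw|/\|w\|$. The relative error $|b_k^Tw-r_k|/\|w\|$ is at most $\max\{\beta_k-t\alpha_k,0\}+\eta$ for a correct receiver. It is at most $\beta_k+t\alpha_k$ for an incorrect one. Also $\|s\|^2\le n\eta^2\|w\|^2$. We use two values of $t$. The terms $O(\eta)$ below are uniform in $w$ and $v$.

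First, let $\omega_k$ be the angle from $a_k$ to $w$. Then
\[
\sum_k2\alpha_k\beta_k=\sum_k|\sin2\omega_k|\ge\sum_k\sin^22\omega_k=\frac n2 .
\]
Since $(\beta_k+t\alpha_k)^2\le(\beta_k-t\alpha_k)^2+2t$, equation (\ref{frame}) gives
\[
\frac L{\|w\|^2}\le\frac2n\sum_k(\beta_k-t\alpha_k)^2+\frac{4t}n+O(\eta)\le1+t^2-t+\frac{4t}n+O(\eta).
\]
For $n\ge5$ and $t=1/10$, this is at most $0.99+O(\eta)$.

Second, $\beta_k>t\alpha_k$ requires the line through $b_k$ to be within angle $1/t$ of $w$. These lines are spaced by $\pi/n$, so at most $2n/(\pi t)+1$ indices qualify. Using $\beta_k\le1$ and $(\beta_k+t\alpha_k)^2\le1+t^2$, we get
\[
\frac L{\|w\|^2}\le\frac4{\pi t}+\frac{2t^2+4}n+O(\eta).
\]
For $n\ge64$ and $t=n^{1/3}$, this is at most $4n^{-1/3}+O(\eta)$. For $n<64$ we have $4n^{-1/3}>1$, so the first bound suffices. Letting $\eta\to0$ proves ($ii$).
\end{proof}

In particular, Theorem \ref{limit}($i$) is false with $\gamma^\star$ in place of $\gb$. Even together, (\ref{weak}), Assumption \ref{rank} and (\ref{kernel}) give no constant bound on the loss from linear decisions.

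The use of choice cannot be removed. Solovay \cite{solovay} proved that if ZFC with an inaccessible cardinal is consistent, then so is ZF+DC with the statement that every set of reals is Lebesgue measurable.

\begin{cor}
Assume that ZFC with an inaccessible cardinal is consistent. For the ten-player team (\ref{hat}) with $n=5$ and $\eps=1/2$, the statement ``linear decisions are optimal among all decisions'' can be neither proved nor refuted in ZF+DC.
\end{cor}

\begin{proof}
In ZFC the statement is false, since $\gamma^\star\le0.99<1=\gl$.

The proof of Theorem \ref{choice}($i$) is valid in ZF+DC. Besides measure theory on Euclidean spaces, it uses compactness of $\mathcal{K}$, which follows from Helly's selection theorem, and a fixed point. Integration against a suitably scaled countable family of bounded continuous functions embeds $\mathcal{K}$ affinely and homeomorphically in $\ell^2$. There Schauder's theorem follows from Brouwer's theorem and sequential compactness.

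In Solovay's model every real function on a Euclidean space is Lebesgue measurable. Theorem \ref{choice}($i$) then applies to every $\mu$, and the linear decision $\mu=0$ is optimal.
\end{proof}

\section{Conclusions}

For sequential teams with an arbitrary noise matrix, weak signaling alone does not make linear decisions optimal. Over Borel decisions, the limiting value is given by the semidefinite program (\ref{lmi}). Under Assumption \ref{rank}, linear decisions reach this limit for every cost exactly when (\ref{kernel}) holds. Over all decisions they can lose an arbitrarily large factor even then, and whether they lose at all can depend on the axiom of choice.

Two questions remain open. The first is whether (\ref{kernel}) and Assumption \ref{rank} make linear decisions exactly optimal among Borel decisions for all small $\eps$, as they are for the team (\ref{hat}). The second is to determine the behavior of $\gamma^\star(\eps)$ as $\eps\to0$ for a general team in ZFC.

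\end{document}
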